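\documentclass[12pt,a4paper]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Span}{span}

\begin{document}

\title{The price of automatic non-negativity\\ in linear covariance estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Least squares in the matrix regression model of Bigot, Biscay, Loubes and Mu\~niz gives an estimator that is linear in the sample covariance and is a covariance for every sample. We ask what these two properties cost together in an arbitrary linear covariance model with $D$ parameters. With $N$ replications at $n$ points, unconstrained least squares has Frobenius risk of order $D/N$. We prove that, in the least favourable model, the minimax risk of estimators with both properties is of exact order $1/N$ for $D=1$, $(\log n)/N$ for $D=2$, and $\min(n,n^2/N)$ for every $D\ge3$. Thus there are three-parameter models from which such estimators gain at most a constant factor. We also find the exact order for commuting models, and we bound the oracle risk of a collection of such estimators from both sides.
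\end{abstract}

\noindent\textbf{Keywords}: Covariance estimation, Matrix regression, Variance components, Positive maps, Minimax risk.\\
\textbf{Subject Class. MSC-2020}: 62H12, 62C20, 62J10, 41A36.

\section{Introduction}

Many uses of an estimated covariance, such as kriging or simulation, break down if the estimate has a negative eigenvalue. One therefore often chooses a recipe that cannot produce one. The curves are smoothed before their empirical covariance is formed, or the empirical covariance is tapered by a positive definite kernel, or it is shrunk towards a fixed target. This paper determines how much accuracy recipes of this kind may have to give up.

Let $X$ be a centred real process with finite fourth moments, and let $N$ independent copies of it be observed at fixed points $t_1,\dots,t_n$. Write $\bx_i\in\R^n$ for the $i$th vector of observations, $\Sigma$ for its covariance matrix, and $S=N^{-1}\sum_i\bx_i\bx_i^T$. Bigot, Biscay, Loubes and Mu\~niz \cite{BBLM} fit by least squares the matrix regression
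\begin{equation}\label{eq:reg}
\bx_i\bx_i^T=G\Psi G^T+U_i,\qquad i=1,\dots,N,
\end{equation}
where $G$ is a design matrix and $\Psi$ ranges over all symmetric matrices. The fitted value is $\Pi S\Pi$, where $\Pi$ projects onto the range of $G$. Their method rests on two features of this estimator. It is linear in $S$, which gives the explicit risk behind their penalty. It is also definite non-negative (d.n.n.) for every sample, although no constraint was imposed.

The same regression can be run on any linear space $\cL$ of symmetric matrices, such as a variance components or moving average model \cite{And}. If $\Sigma\in\cL$ and $\dim\cL=D$, least squares is still linear, and its risk is of order $D/N$ whatever the value of $n$. But it is usually not d.n.n. This raises the following question.
\begin{quote}
\emph{Can least squares be replaced by another estimator that is linear in $S$ and d.n.n.\ for every sample, and at what cost in risk?}
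\end{quote}
We allow any bias, and we do not ask the estimate to lie in $\cL$. The table gives the order of the best achievable risk in the least favourable model of each dimension, for all $n\ge2$ and $N\ge1$.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|ccc}
 & D=1 & D=2 & D\ge3\\ \hline
\text{all models} & 1/N & (\log n)/N & \min\{n,\ n^2/N\}\\
\text{commuting models} & 1/N & (\log n)/N & \min\{n/N,\ n(nN)^{-4/(D+2)}\}
\end{array}
\]
With two parameters the cost is a logarithm, and an explicit unbiased estimator attains it. With three parameters the model can become useless. Indeed $\min(n,n^2/N)$ is already attained by $\Pi S\Pi$ with $\Pi=0$ or $\Pi=I$, which ignores the model. We also show that an oracle choosing among $M$ estimators of this type may still have risk of order $\min(n/M^2,n^2/N)$.

The later papers \cite{BLL,LLC} give data-driven penalties for \eqref{eq:reg}, but keep the estimators $\Pi S\Pi$. The closest statistical work concerns variance components. Seely \cite{See} identified the special role of models closed under squaring. LaMotte \cite{LaM}, Pukelsheim \cite{Puk} and Mathew \cite{Mat} studied when a non-negative quadratic estimator can be unbiased, and Hartung \cite{Har} characterised those of minimum bias. These results treat one linear form of the parameters in a fixed model, and give no rates in $n$ and $N$. In smoothing problems, it is classical that positive kernels cannot exploit more than two derivatives \cite{Kor,Pol}. Our lower bound for commuting models is an instance of this saturation, and what we add there is a matching estimator for every such model. To our knowledge, neither the logarithm at $D=2$ nor the loss of the whole model at $D=3$ was known. The latter uses ideas from operator algebras, which are credited in Section~\ref{s:rigid}.

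Section~\ref{s:frame} sets up the problem and Section~\ref{s:main} states the statistical results. Section~\ref{s:rigid} states the two deterministic results behind the case $D\ge3$. All proofs are in the Appendix.

\section{Non-negative Linear Estimation of a Covariance}\label{s:frame}

\subsection{Notations and preliminary definitions}

For matrices, $\langle Y,Z\rangle=\Tr(YZ^T)$ is the Frobenius product, $\|Z\|$ the associated norm and $\rho(Z)$ the spectral norm. The Euclidean norm of a vector is $|v|$. We write $\cS_n$ for the real symmetric $n\times n$ matrices, and $Y\preceq Z$ when $Z-Y$ is d.n.n. For a linear map $\Lambda$ on a space of matrices, $\|\Lambda\|_{\HS}^2=\sum_\alpha\|\Lambda Z_\alpha\|^2$, where $(Z_\alpha)$ is any orthonormal basis.

A linear map $\Lambda:\cS_n\to\cS_n$ is \emph{positive} if it sends d.n.n.\ matrices to d.n.n.\ matrices. If in addition $\Lambda I\preceq I$, then for all $Z\in\cS_n$
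\begin{equation}\label{eq:kad}
\rho(\Lambda Z)\le\rho(Z),\qquad (\Lambda Z)^2\preceq\Lambda(Z^2).
\end{equation}
The second inequality is due to Kadison \cite{Kad}.

\subsection{Model}

A \emph{model} is a linear subspace $\cL\subset\cS_n$ that contains $I$. It is \emph{commuting} if its elements commute with each other. The unknown covariance lies in
\[
\cC(\cL)=\{\Sigma\in\cL:\ \rho(\Sigma-I)\le1/2\},
\]
so it stays away from the boundary of the d.n.n.\ cone. For each $\Sigma$ we fix a centred law of $\bx_1$ with covariance $\Sigma$. The only assumption on these laws is that, for some $\kappa\ge1$,
\begin{equation}\label{eq:H}
\kappa^{-1}\|Z\|^2\le\Var(\bx_1^TZ\bx_1)\le\kappa\|Z\|^2\qquad\text{for all }Z\in\cS_n.
\end{equation}
Gaussian laws satisfy \eqref{eq:H} with $\kappa=9/2$. With another $\kappa$, so do the laws of $\Sigma^{1/2}\zeta$, where $\zeta$ has i.i.d.\ standardised coordinates and $1<\E\zeta_1^4<\infty$.

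Let $\cP$ be the class of estimators
\[
\hS=\Lambda(S)+\Gamma,\qquad \Lambda:\cS_n\to\cS_n\text{ linear},\quad \Gamma\in\cS_n,
\]
that are d.n.n.\ for every sample. Here $\Lambda$ and $\Gamma$ are non-random, but may depend on $\cL$, on $N$ and on the family of laws. Taking all observations equal to $sv$, with $s=0$ and then $s\to\infty$, shows that $\hS\in\cP$ if and only if $\Gamma$ is d.n.n.\ and $\Lambda$ is positive. We study
\[
\cR(\cL)=\inf_{\hS\in\cP}\ \sup_{\Sigma\in\cC(\cL)}\E\|\hS-\Sigma\|^2 .
\]
Unless otherwise stated, the positive constants $c,C$ and those implied by $\asymp$ depend only on $\kappa$.

\begin{rem}
For symmetric laws, $\cR(\cL)$ is also the minimax risk of all d.n.n.\ estimators whose entries are polynomials of degree at most two in the observations. Averaging such an estimator over the permutations and sign changes of $\bx_1,\dots,\bx_N$ gives an element of $\cP$, and by convexity does not increase the risk.
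\end{rem}

\section{Minimax Risk for Non-negative Linear Estimators}\label{s:main}

\subsection{Least Squares in a Linear Model}

The minimiser of $\sum_i\|\bx_i\bx_i^T-Z\|^2$ over $Z\in\cL$ is $P_\cL S$, where $P_\cL$ is the orthogonal projection onto $\cL$. The following facts are standard; for the second see \cite{ES}.

\begin{prop}\label{p:ls}
i) For any linear map $\Lambda$,
\[
\E\|\Lambda(S)+\Gamma-\Sigma\|^2=\|\Lambda(\Sigma)+\Gamma-\Sigma\|^2+\frac vN,
\qquad \kappa^{-1}\|\Lambda\|_{\HS}^2\le v\le\kappa\|\Lambda\|_{\HS}^2 .
\]
In particular, on a model of dimension $D$, the risk of $P_\cL S$ lies between $D/(\kappa N)$ and $\kappa D/N$.

ii) $P_\cL S\in\cP$ if and only if $Z^2\in\cL$ for all $Z\in\cL$. The ``if'' part does not require $I\in\cL$.
\end{prop}

The space $\{G\Psi G^T\}$ is closed under squaring, which explains the non-negativity observed in \cite{BBLM}. In a general model, each of our two requirements is free on its own. Least squares is linear. Setting its negative eigenvalues to zero projects it onto a convex set containing $\Sigma$, and so gives a d.n.n.\ but non-linear estimator with risk at most $\kappa D/N$.

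\subsection{Main Result}

\begin{thm}\label{t:main}
For all $n\ge2$ and $N\ge1$,
\[
\sup_{\dim\cL\le D}\cR(\cL)\ \asymp\
\begin{cases}
1/N & \text{if } D=1,\\
(\log n)/N & \text{if } D=2,\\
\min\{n,\ n^2/N\} & \text{if } D\ge3.
\end{cases}
\]
The lower bounds are attained by models that do not depend on $N$. On every model of dimension two, $\cP$ contains an unbiased estimator with risk at most $2\kappa(1+\log n)/N$.
\end{thm}

The unbiased estimator is explicit. Let $\cL=\Span(I,A)$, where $A$ has eigenvalues $a_1\le\dots\le a_n$ and orthonormal eigenvectors $u_1,\dots,u_n$. The number $a_j$ lies between the mean of $a_1,\dots,a_j$ and the mean of $a_j,\dots,a_n$. So it is a convex combination of these means, with weights $w_j$ and $1-w_j$. Take
\begin{equation}\label{eq:two}
\hS=\sum_{j=1}^n\Big(\frac{w_j}{j}\sum_{l\le j}u_l^TSu_l+\frac{1-w_j}{n-j+1}\sum_{l\ge j}u_l^TSu_l\Big)u_ju_j^T .
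\end{equation}

An oracle inequality, such as the one in \cite{BBLM}, compares a selected estimator with the best member of a finite collection. The next theorem shows how good that member can be.

\begin{thm}\label{t:oracle}
Let $n\ge2$. There is a model $\cL$ of dimension at most three such that, for all $N,M\ge1$ and all $\hS_1,\dots,\hS_M\in\cP$,
\begin{equation}\label{eq:oracle}
\sup_{\Sigma\in\cC(\cL)}\ \min_{m\le M}\ \E\|\hS_m-\Sigma\|^2\ \ge\ c\min\Big\{\frac n{M^2},\frac{n^2}N\Big\}.
\end{equation}
Conversely, for every model of dimension at most three, there are $M$ elements of $\cP$ for which the left side is at most $C\min\{n/M^2+(\log n)/N,\ n^2/N\}$.
\end{thm}

The two bounds match whenever $M^2\le nN/\log n$. The rate for $D\ge3$ in Theorem~\ref{t:main} requires matrices that do not commute, as the next result shows.

\begin{thm}\label{t:comm}
For all $D\ge3$, $n\ge2$ and $N\ge1$, with constants depending on $\kappa$ and $D$,
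\[
\sup\{\cR(\cL):\ \cL\text{ commuting},\ \dim\cL\le D\}\ \asymp\ \min\Big\{\frac nN,\ n\,(nN)^{-4/(D+2)}\Big\}.
\]
\end{thm}

\begin{rem}
The model behind \eqref{eq:oracle} is an algebraic construction, and the constant $c$ given by our proof is extremely small. The lower bound for $D\ge3$ is therefore a statement about orders of magnitude. Proposition~\ref{p:cross} below has explicit constants and a familiar model, but covers a narrower class of estimators.
\end{rem}

For example, \eqref{eq:two} applies to first-order moving averages and to unbalanced one-way random effects models. It estimates their covariance without bias, is always d.n.n., and loses at most a logarithmic factor against least squares. For second-order moving averages on a cycle of length $n$, the proof of Theorem~\ref{t:comm} gives $\cR(\cL)\asymp\min\{n/N,\,n^{1/5}N^{-4/5}\}$, although there are only three parameters.

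For a non-commuting example, let $n$ be even and take three crossed random effects, each of which groups the observation points in pairs. Let $O_1,O_2,O_3$ be the permutation matrices of the three pairings. With an added white noise, the covariance is $\sigma_0^2I+\sum_i\sigma_i^2(I+O_i)$, and the model is $\cL=\Span(I,O_1,O_2,O_3)$. Consider the estimators
\begin{equation}\label{eq:cp}
\hS=\Gamma+\sum_rH_rSH_r^T,\qquad H_r\in\R^{n\times n},
\end{equation}
where the sum is finite. They include $\Pi S\Pi$, linear smoothing of the curves, d.n.n.\ tapers, linear shrinkage with fixed weights, and \eqref{eq:two}.

\begin{prop}\label{p:cross}
Let the three pairings be independent and uniformly distributed. With probability tending to one as $n\to\infty$, the resulting model has the following property. For every $N\ge1$ and every estimator of the form \eqref{eq:cp},
\[
\sup_{\Sigma\in\cC(\cL)}\E\|\hS-\Sigma\|^2\ge\min\Big\{\frac{n}{40000},\ \frac{n^2}{8\kappa N}\Big\}.
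\]
\end{prop}

\section{Rigidity of Positive Maps}\label{s:rigid}

\subsection{A Korovkin-type result with three test matrices}

By Proposition~\ref{p:ls}, a good estimator corresponds to a map that nearly fixes $\cL$ and has small Hilbert--Schmidt norm. For positive maps, three matrices can make these two demands incompatible.

\begin{prop}\label{p:rigid}
There is an absolute constant $\varepsilon>0$ with the following property. For every $n$ there are $A,B\in\cS_n$, of spectral norm at most one, such that every positive map $\Lambda$ with
\[
\|\Lambda Z-Z\|\le\varepsilon\sqrt n\qquad\text{for }Z=I,A,B
\]
satisfies $\|\Lambda\|_{\HS}\ge\varepsilon n$.
\end{prop}

The order $n$ is optimal, since it is that of the identity map. The proof uses \eqref{eq:kad} in the manner of non-commutative Korovkin theorems \cite{Pri,Arv}. It packs a long list of matrices into $A$ and $B$, so that $\Lambda$ must nearly fix each of them. The list comes from the next result.

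\subsection{Trace inequality for contractions}

\begin{prop}\label{p:trace}
There is an integer $k$ with the following property. For every $q=2^\ell$, $\ell\ge1$, there are permutation matrices $g_1,\dots,g_k$ of size $\nu=q^2+q+1$ such that
\[
\frac1{k\nu}\sum_{i=1}^k\langle\Theta g_i,g_i\rangle\le\frac12+\frac{5\|\Theta\|_{\HS}}\nu
\]
for every linear map $\Theta$ on $\R^{\nu\times\nu}$ with $\rho(\Theta Z)\le\rho(Z)$ for all $Z$.
\end{prop}

For the completely positive maps in \eqref{eq:cp}, rigidity follows from a spectral gap, an idea that goes back at least to Connes and Jones \cite{CJ}. This is how Proposition~\ref{p:cross} is proved. That argument does not cover all positive maps. For instance, free group algebras admit positive finite-rank approximations of the identity but no completely positive ones; see \cite[Remark 1.13]{Pis}.

Proposition~\ref{p:trace} is instead a finite-dimensional relative of the failure of Grothendieck's approximation property. This failure was proved for the bounded operators on Hilbert space by Szankowski \cite{Sza}, and recently for the reduced $C^*$-algebra of $\mathrm{SL}_3(\mathbb Z)$ in \cite{AP}. We claim no priority for the method. Comparing successive averaged traces is Enflo's idea \cite{Enf}, the use of Fourier transforms on abelian subgroups follows Lafforgue \cite{Laf}, and the products of six averaging operators are adapted from Oppenheim \cite{Opp}. We give a full proof because we need $k$ independent of $\nu$ together with the optimal order in $\|\Theta\|_{\HS}$.

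\section{Appendix}

\subsection{Proofs of preliminary results}

\begin{proof}[Proof of \eqref{eq:kad}]
The first inequality follows from $-\rho(Z)I\preceq Z\preceq\rho(Z)I$. For the second, let $Z=\sum_iz_iE_i$ be the spectral decomposition. Then
\[
\begin{pmatrix}I&\Lambda Z\\ \Lambda Z&\Lambda(Z^2)\end{pmatrix}\succeq
\sum_i\begin{pmatrix}1&z_i\\ z_i&z_i^2\end{pmatrix}\otimes\Lambda E_i\succeq0,
\]
and we take the Schur complement.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:ls}]
i) In an orthonormal basis $(Z_\alpha)$ of $\cS_n$ we have $v=\sum_\alpha\Var(\bx_1^T(\Lambda^*Z_\alpha)\bx_1)$. Now apply \eqref{eq:H}.

ii) Suppose that $P_\cL$ is positive and $Z\in\cL$. By \eqref{eq:kad}, $P_\cL(Z^2)-Z^2$ is d.n.n. It is orthogonal to $I$, so it vanishes. Conversely, suppose that $\cL$ is closed under squaring. By polarisation it contains all positive powers of its elements. Let $Z$ be d.n.n.\ and $Y=P_\cL Z$. The negative part $Y_-$ is a polynomial in $Y$ without constant term, so it lies in $\cL$. Hence $-\|Y_-\|^2=\langle Y,Y_-\rangle=\langle Z,Y_-\rangle\ge0$, and $Y_-=0$.
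\end{proof}

We record three consequences. Let $\Lambda(S)+\Gamma$ have maximal risk $R$ over $\cC(\cL)$. Subtracting the biases at $I+Z/2$ and $I-Z/2$ when $\rho(Z)=1$, and bounding the variance, gives
\begin{equation}\label{eq:basic}
\|\Lambda Z-Z\|\le2\sqrt R\,\rho(Z)\quad(Z\in\cL),\qquad \|\Lambda\|_{\HS}^2\le\kappa NR .
\end{equation}
Since $\|\Lambda\|_{\HS}\ge\|\Lambda I\|/\sqrt n\ge1-2\sqrt R$, every model satisfies
\begin{equation}\label{eq:floor}
\cR(\cL)\ge1/(9\kappa N).
\end{equation}
Finally, let $\Lambda$ be positive, let $(u_j)$ be an orthonormal basis of $\R^n$, and put $p_{jl}=u_j^T\Lambda(u_lu_l^T)u_j$. Whenever $\sum_jz_ju_ju_j^T\in\cL$, \eqref{eq:basic} gives
\begin{equation}\label{eq:diag}
p_{jl}\ge0,\qquad \sum_{j,l}p_{jl}^2\le\kappa NR,\qquad
\sum_j\Big(\sum_lp_{jl}z_l-z_j\Big)^2\le4R\max_jz_j^2 .
\end{equation}
In the other direction, any numbers $p_{jl}\ge0$ define a positive map
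\[
\Lambda_p(Z)=\sum_j\Big(\sum_lp_{jl}\,u_l^TZu_l\Big)u_ju_j^T,\qquad\text{with}\quad\|\Lambda_p\|_{\HS}^2=\sum_{j,l}p_{jl}^2 .
\]

\subsection{Proofs of Main Results}

\begin{proof}[Proof of Theorem~\ref{t:main}]
For $D=1$, use Proposition~\ref{p:ls} and \eqref{eq:floor}. For $D\ge3$, the estimators $0$ and $S$ have risks at most $9n/4$ and $\kappa n^2/N$. The lower bound is \eqref{eq:oracle} with $M=1$, proved below.

Let $D=2$. The estimator \eqref{eq:two} is $\Lambda_p(S)$, where $\sum_lp_{jl}=1$ and $\sum_lp_{jl}a_l=a_j$. So it is unbiased. By convexity, $\sum_lp_{jl}^2\le w_j/j+(1-w_j)/(n-j+1)$. Hence $\|\Lambda_p\|_{\HS}^2\le2(1+\log n)$, which gives the upper bound.

For the lower bound take $A=\mathrm{diag}(1/n,2/n,\dots,1)$, and an estimator in $\cP$ with maximal risk $R$. We may assume that $R\le\log n$ and, by \eqref{eq:floor}, that $n$ is large. With $p_{jl}$ as in \eqref{eq:diag}, put
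\[
\alpha_j=\sum_lp_{jl}-1,\qquad \beta_j=\sum_lp_{jl}\frac ln-\frac jn .
\]
Then $\sum_j(4\alpha_j^2+\beta_j^2)\le20R$. Call $j$ good if $|\alpha_j|\le1/2$ and $|\beta_j|\le j/n$. Any other index satisfies $4\alpha_j^2+\beta_j^2\ge(j/n)^2$. Therefore
\[
\sum_{j\ge n^{3/4},\ j\text{ not good}}\frac1j\le\sum_{j\ge n^{3/4}}\frac{n^2}{j^3}(4\alpha_j^2+\beta_j^2)\le20\,n^{-1/4}\log n .
\]
If $j$ is good, then $\sum_lp_{jl}\ge1/2$ and $\sum_llp_{jl}\le2j$. By Markov's inequality, $\sum_{l\le8j}p_{jl}\ge1/4$. By the Cauchy--Schwarz inequality, $\sum_lp_{jl}^2\ge1/(128j)$. Summing over the good $j\ge n^{3/4}$ gives $\kappa NR\ge(\frac14\log n-O(1))/128$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:oracle}]
Let $\cL=\Span(I,A,B)$, with $A,B,\varepsilon$ from Proposition~\ref{p:rigid}. For $s$ in the cube $[-1/6,1/6]^3$, the matrix $\Sigma_s=(1+s_0)I+s_1A+s_2B$ lies in $\cC(\cL)$. Let $R$ be the left side of \eqref{eq:oracle}, and suppose that $R<\varepsilon^2n^2/(\kappa N)$.

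Write $\hS_m=\Lambda_m(S)+\Gamma_m$. Discard the $m$ with $\|\Lambda_m\|_{\HS}\ge\varepsilon n$, since their risk exceeds $R$ everywhere. For each remaining $m$ we have $\|\Lambda_mZ-Z\|>\varepsilon\sqrt n$ for one of $Z=I,A,B$. Consider the closed set
\[
\{s:\ \|\Lambda_m\Sigma_s+\Gamma_m-\Sigma_s\|\le\sqrt R\}.
\]
It meets every line in the corresponding coordinate direction in a set of length at most $2\sqrt R/(\varepsilon\sqrt n)$. So it covers a fraction at most $6\sqrt R/(\varepsilon\sqrt n)$ of the cube. These sets cover the cube, and there are at most $M$ of them. Hence $R\ge\varepsilon^2n/(36M^2)$.

For the converse, taking every $\hS_m=S$ gives the bound $\kappa n^2/N$. In view of \eqref{eq:two}, it remains to treat $\dim\cL=3$. The matrices of trace zero in $\cL$ form a Euclidean plane. Take $M$ equally spaced lines $\R A_m$ through its origin, and let $\Lambda_m(S)$ be the estimator \eqref{eq:two} for $\Span(I,A_m)$.

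The trace-free part of $\Sigma\in\cC(\cL)$ has norm at most $\sqrt n/2$. So, for some $m$, the matrix $\Sigma$ differs from an element of $\Span(I,A_m)$ by a matrix $Z$ with $\|Z\|\le\pi\sqrt n/(4M)$. Hardy's inequality $\sum_j(j^{-1}\sum_{l\le j}z_l)^2\le4\sum_lz_l^2$, applied from both ends, gives $\|\Lambda_mZ\|^2\le8\|Z\|^2$. The bias therefore has norm $\|\Lambda_mZ-Z\|\le4\|Z\|$, and the risk is at most $\pi^2n/M^2+2\kappa(1+\log n)/N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:comm}]
Constants may now depend on $D$.

\emph{Upper bound.} Let $(u_j)$ be a common orthonormal eigenbasis. Complete $I$ to a basis of $\cL$, and let $a_j$ be the vector of eigenvalues at $u_j$ of the added matrices. The elements of $\cL$ are then the matrices $\sum_jf(a_j)u_ju_j^T$ with $f$ affine, and the $a_j$ affinely span their space.

Among the simplices with vertices in $\{a_j\}$, choose one of maximal volume. Change affine coordinates so that its vertices are the origin and the unit coordinate vectors. By maximality, all coordinates of all $a_j$ lie in $[-1,1]$. For $\Sigma\in\cC(\cL)$, the values of $f$ at the vertices lie in $[1/2,3/2]$, so its partial derivatives also lie in $[-1,1]$. Adding zero coordinates if needed, we may assume that $a_j\in[-1,1]^{D-1}$.

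If each row $p_j=(p_{jl})_l$ is a probability vector, the risk of $\Lambda_p(S)$ is thus at most
\[
C\sum_j\Big(\Big|\sum_lp_{jl}a_l-a_j\Big|^2+\frac{|p_j|^2}N\Big).
\]
Let $c_j$ be the minimum of the $j$th term over $p_j$. The point mass at $j$ shows that $c_j\le1/N$, which gives the bound $Cn/N$.

Now let $1/(nN)\le\eta\le1/N$ and $s=\lceil1/(\eta N)\rceil\le n$. Let $K_s$ be the convex hull of all means of $s$ points $a_l$ with distinct indices; it is a zonoid trimmed region in the sense of \cite{KM}. Each point of $K_s$ has the form $\sum_lp_la_l$ for a probability vector with $|p|^2\le1/s\le\eta N$. So $c_j>2\eta$ implies $\mathrm{dist}(a_j,K_s)>\sqrt\eta$.

We use Dudley's theorem \cite{Dud}: for $0<\delta\le1$ and any non-empty compact convex $K\subset[-1,1]^{D-1}$, some intersection of at most $C\delta^{-(D-2)/2}$ closed half-spaces contains $K$ and lies within distance $\delta$ of $K$. Apply it to $K_s$ with $\delta=\sqrt\eta$. Fewer than $s$ indices $l$ have $a_l$ outside a given half-space, since otherwise the mean of $s$ such points would be a point of $K_s$ outside it. Hence
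\[
\#\{j:\ c_j>2\eta\}\le Cs\,\eta^{-(D-2)/4}\le CN^{-1}\eta^{-(D+2)/4}.
\]
For $\eta>1/N$ this count is zero. With $\eta_0=(nN)^{-4/(D+2)}\ge1/(nN)$, we obtain
\[
\sum_jc_j=2\int_0^\infty\#\{j:c_j>2\eta\}\,d\eta\le2n\eta_0+\frac CN\int_{\eta_0}^\infty\eta^{-(D+2)/4}\,d\eta\le Cn\eta_0 .
\]

\emph{Lower bound.} Let $d=D-2$. Take points $t_1,\dots,t_n\in[-1,1]^d$ such that, for at least $3n/4$ indices $j$,
\begin{equation}\label{eq:ball}
\#\{l:\ |t_l-t_j|\le r\}\le C(1+nr^d)\qquad\text{for all }r>0 .
\end{equation}
Distinct points of a grid of mesh $1/\lceil n^{1/d}\rceil$ have this property. For $d=1$, so do the points $\cos(2\pi j/n)$, as one sees from the indices with $|t_j|\le0.95$. Let $\cL$ consist of the matrices $\sum_jf(t_j)u_ju_j^T$, where $f$ is in the span of $1$, the $d$ coordinate functions and $|t|^2$. The cosine points, with the real Fourier basis, give the second-order moving averages on a cycle.

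Take an estimator in $\cP$ with maximal risk $R$. By \eqref{eq:diag} and Markov's inequality, at least $n/2$ indices $j$ satisfy
\[
\Big|\sum_lp_{jl}f(t_l)-f(t_j)\Big|\le\eta:=C\sqrt{R/n}
\]
for all $D$ spanning functions $f$. If $\eta>1/2$, then $R\ge cn$ and we are done. Otherwise these indices satisfy $\sum_lp_{jl}\ge1/2$ and, on expanding the square, $\sum_lp_{jl}|t_l-t_j|^2\le C\eta$. So the row $p_j$ puts mass at least $1/4$ within distance $C\sqrt\eta$ of $t_j$.

At least $n/4$ of these indices also satisfy \eqref{eq:ball}, and for them $\sum_lp_{jl}^2\ge c/(1+n\eta^{d/2})$. Therefore $NR\ge c\min\{n,(R/n)^{-d/4}\}$. Thus either $R\ge cn/N$, or $(R/n)^{(D+2)/4}\ge c/(nN)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:cross}]
Let $Q_0$ be the projection of $\R^n$ onto the constant vectors, $Q_1=I-Q_0$ and $V=\Span(Q_0,Q_1)$. The self-adjoint operator $H\mapsto\frac13\sum_iO_iHO_i$ on $\R^{n\times n}$ is the identity on $V$. By \cite[Theorem 4]{BC}, its largest eigenvalue on $V^\perp$ converges in probability to the spectral radius $2\sqrt2/3$ of the simple random walk on the $3$-regular tree. Assume that this eigenvalue is at most $0.95$ and that $n\ge30$.

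Let $\Lambda Z=\sum_rH_rZH_r^T$, and suppose that the maximal risk $R$ is at most $n/40000$. By \eqref{eq:basic}, $\|\Lambda Z-Z\|\le0.01\sqrt n$ for $Z=I,O_1,O_2,O_3$. Hence
\[
\sum_r\|H_r\|^2=\langle\Lambda I,I\rangle\le1.01\,n,\qquad
\sum_r\langle O_iH_rO_i,H_r\rangle=\langle\Lambda O_i,O_i\rangle\ge0.99\,n .
\]
If $\overline H_r$ is the projection of $H_r$ onto $V$, it follows that $0.99\,n\le0.95\cdot1.01\,n+0.05\sum_r\|\overline H_r\|^2$. That is,
\[
\sum_r\langle H_r,Q_0\rangle^2+\frac1{n-1}\sum_r\langle H_r,Q_1\rangle^2\ge0.61\,n .
\]
The first sum is at most $\langle\Lambda I,Q_0\rangle\le1+0.01\,n$, by the Cauchy--Schwarz inequality.

Put $\widetilde H_r=Q_1H_rQ_1$. The compression of $\Lambda$ to $Q_1\cS_nQ_1$ has trace
\[
\frac12\sum_r\big((\Tr\widetilde H_r)^2+\Tr(\widetilde H_r^2)\big)\ge\frac12\big((n-1)(0.6\,n-1)-1.01\,n\big)\ge\frac{n^2}4 .
\]
This subspace has dimension at most $n^2/2$. So $\|\Lambda\|_{\HS}^2\ge n^2/8$, and \eqref{eq:basic} gives $R\ge n^2/(8\kappa N)$.
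\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:rigid}]
Let $k$, $\nu$ and $g_1,\dots,g_k$ be as in Proposition~\ref{p:trace}. We first treat $n=2(k+2)\nu$.

\emph{Step 1: the matrices.} Split $\R^{(k+2)\nu}$ into $k+2$ blocks of size $\nu$, with projections $E_1,\dots,E_{k+2}$. Put $a=k+1$ and $b=k+2$. For $i\ne j$, let $[Z]_{ij}$ be the symmetric matrix with $Z$ in block $(i,j)$, $Z^T$ in block $(j,i)$ and zeros elsewhere. Fix distinct angles $\theta_1,\dots,\theta_{k+2}\in(0,\pi/2)$, and set
\[
K=\sum_i\cos\theta_i\,E_i,\qquad K'=\sum_i\sin\theta_i\,E_i,\qquad Y=\sum_{i=1}^k\big([g_i]_{ai}+[I]_{ib}\big),
\]
\[
A=\begin{pmatrix}I&0\\0&0\end{pmatrix},\qquad B=\begin{pmatrix}K&K'\\K'&Y\end{pmatrix}.
\]
We have $\rho(B)\le2k+2$. Dividing $B$ by this absolute constant only changes $\varepsilon$, so we work with $B$ itself.

Suppose that no $\varepsilon$ works for all these $n$. Then there is a sequence of such sizes, possibly with repetitions, and of positive maps, along which
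\begin{equation}\label{eq:contra}
\|\Lambda Z-Z\|=o(\sqrt n)\quad(Z=I,A,B),\qquad\|\Lambda\|_{\HS}=o(n).
\end{equation}
Let $H=f(\Lambda I)$, where $f(s)=\max(s,1)^{-1/2}$. Then $\rho(H)\le1$ and $\|H-I\|\le\|\Lambda I-I\|$. So replacing $\Lambda$ by $H\Lambda(\cdot)H$ preserves \eqref{eq:contra}. We may thus assume that $\Lambda I\preceq I$, and use \eqref{eq:kad}.

\emph{Step 2: a product rule.} In this step and the next, a matrix stands for a sequence of matrices bounded in spectral norm. Write $Z\sim Z'$ if $\|Z-Z'\|=o(\sqrt n)$. This relation respects sums and products. Put $Z\circ Z'=ZZ'+Z'Z$ and $\Delta(Z)=\Lambda(Z^2)-(\Lambda Z)^2\succeq0$. Define
\[
\cF=\{Z\text{ symmetric}:\ \Lambda Z\sim Z\},\qquad
\cF_2=\{Z\in\cF:\ Z^2\in\cF\}.
\]
The set $\cF$ is a linear space, and $Z\in\cF$ lies in $\cF_2$ exactly when $\Delta(Z)\sim0$. We claim that
\begin{equation}\label{eq:prod}
Z\in\cF_2,\quad Z'\in\cF\quad\Longrightarrow\quad Z\circ Z'\in\cF .
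\end{equation}
Let $\Xi=\Lambda(Z\circ Z')-\Lambda Z\circ\Lambda Z'$ and $s>0$. Expanding $\Delta(Z\pm sZ')\succeq0$ gives $-\Omega\preceq\Xi\preceq\Omega$, where $\Omega=s^{-1}\Delta(Z)+s\Delta(Z')$. Hence $\|\Omega\|^2-\|\Xi\|^2=\langle\Omega-\Xi,\Omega+\Xi\rangle\ge0$. So $\limsup\|\Xi\|/\sqrt n\le s\sup\rho(Z')^2$ for every $s>0$. Thus $\Xi\sim0$, which proves \eqref{eq:prod}.

By induction, every fixed polynomial in an element of $\cF_2$ lies in $\cF$, and hence in $\cF_2$. Moreover, under the hypotheses of \eqref{eq:prod},
\[
ZZ'Z=\tfrac12\big(Z\circ(Z\circ Z')-Z^2\circ Z'\big)\in\cF .
\]

\emph{Step 3: recovering the $g_i$.} Identify a matrix $Z$ of size $(k+2)\nu$ with $Z\oplus0$. The projections $A$ and $I-A$ lie in $\cF_2$. So $\cF$ contains $K=ABA$, the matrix $(I-A)B(I-A)$, and the remaining part of $B$,
\[
W=\begin{pmatrix}0&K'\\K'&0\end{pmatrix}.
\]
Since $K^2+W^2=I\oplus K'^2\preceq I$, we have
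\[
\Delta(K)\preceq\Delta(K)+\Delta(W)\preceq I-(\Lambda K)^2-(\Lambda W)^2\sim I-K^2-W^2 .
\]
The last matrix is orthogonal to $A$, so $\langle\Delta(K),A\rangle=o(n)$. Also $\Delta(K)\preceq\Lambda(K^2)\preceq\Lambda A\sim A$, so $\langle\Delta(K),I-A\rangle=o(n)$. As $0\preceq\Delta(K)\preceq I$, we get $\|\Delta(K)\|^2\le\Tr\Delta(K)=o(n)$. Thus $K\in\cF_2$.

The numbers $\cos\theta_i$ are distinct and non-zero. So the $E_i$ and $K'^{-1}\oplus0$ are fixed polynomials in $K\oplus0$, and they lie in $\cF_2$. The matrix
\[
J=(K'^{-1}\oplus0)\circ W=\begin{pmatrix}0&I\\I&0\end{pmatrix}
\]
then lies in $\cF$, and in $\cF_2$ because $J^2=I$. Hence $Y=J(I-A)B(I-A)J\in\cF$. For $i\le k$ it follows that
\[
[g_i]_{ai}=E_a\circ(E_i\circ Y)\in\cF,\qquad [I]_{ib}=E_b\circ(E_i\circ Y)\in\cF .
\]
The square of $[I]_{ib}$ is $E_i+E_b$, so $[I]_{ib}\in\cF_2$. We conclude that $[g_i]_{ab}=[I]_{ib}\circ[g_i]_{ai}\in\cF$.

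\emph{Step 4: the contradiction.} For $Z\in\R^{\nu\times\nu}$, let $\Theta Z$ be the block $(a,b)$ of $\Lambda([Z]_{ab})$. By \eqref{eq:kad}, $\rho(\Theta Z)\le\rho(Z)$. The map $\Theta$ is the compression of $\Lambda$ by the isometry $Z\mapsto[Z]_{ab}/\sqrt2$, so $\|\Theta\|_{\HS}\le\|\Lambda\|_{\HS}=o(\nu)$. By Step 3, $\|\Theta g_i-g_i\|=o(\sqrt\nu)$ for each $i\le k$. Proposition~\ref{p:trace} now gives $1-o(1)\le\frac12+o(1)$, which is absurd. So some constant $\varepsilon'>0$ works for all $n$ of the form $2(k+2)\nu$.

\emph{Step 5: other values of $n$.} Let $n\ge14(k+2)$, and let $n'\le n$ be the largest size already treated. Consecutive values of $\nu$ have ratio at most $4$, so $n\le4n'$. The map $\iota Z=Z\oplus(\Tr Z/n')I_{n-n'}$ from $\cS_{n'}$ to $\cS_n$ is positive, and satisfies $\iota I=I$ and $\|\iota Z\|\le2\|Z\|$. Use the test matrices $\iota A$ and $\iota B$.

Given a positive map $\Lambda$ on $\cS_n$, let $\Lambda'Z$ be the upper left $n'\times n'$ block of $\Lambda\iota Z$. Then $\Lambda'$ is positive, $\|\Lambda'Z-Z\|\le\|\Lambda\iota Z-\iota Z\|$ and $\|\Lambda'\|_{\HS}\le2\|\Lambda\|_{\HS}$. So any $\varepsilon\le\varepsilon'/8$ works.

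For $n<14(k+2)$, take $A=B=0$ and $\varepsilon\le1/(14(k+2))$. Then $\|\Lambda\|_{\HS}\ge\|\Lambda I\|/\sqrt n\ge1-\varepsilon\ge\varepsilon n$.
\end{proof}

\subsection{Proof of the trace inequality}

\begin{proof}[Proof of Proposition~\ref{p:trace}]
Let $\mathcal G=\mathrm{SL}_3(\mathbb F_2[\xi])$, where $\xi$ is an indeterminate. Reduction modulo an irreducible polynomial of degree $\ell$ maps $\mathcal G$ to $\mathrm{SL}_3(\mathbb F_q)$, which permutes the $\nu$ lines through the origin of $\mathbb F_q^3$. Let $\pi(g)$ be the permutation matrix of $g$, and put $\varphi(g)=\nu^{-1}\langle\Theta\pi(g),\pi(g)\rangle$. For a finitely supported signed measure $\mu$ on $\mathcal G$, define the seminorm
\[
|\mu|_*=\sup_{g,g'\in\mathcal G}\Big|\sum_h\mu(h)\varphi(ghg')\Big| .
\]
Convolution is written as a product. Convolving on either side with a probability measure does not increase $|\cdot|_*$.

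\emph{Step 1: abelian subgroups.} Suppose that $\mu$ is supported in a finite abelian subgroup $H$, and put $\widehat\mu(\chi)=\sum_h\mu(h)\chi(h)$ for the characters $\chi$ of $H$. We show that
\begin{equation}\label{eq:ab}
|\mu|_*\le2\max_\chi|\widehat\mu(\chi)| .
\end{equation}
Fix $g,g'$ and let $\Theta'Z=\pi(g)^T\Theta\big(\pi(g)Z\pi(g')\big)\pi(g')^T$. Extend $\Theta'$ linearly to complex matrices. Separating real and imaginary parts gives $\rho(\Theta'Z)\le2\rho(Z)$. Write $\pi(h)=\sum_\chi\chi(h)E_\chi$ for $h\in H$, where the $E_\chi$ are Hermitian projections with sum $I$. Then $\pi(h)^T=\sum_\chi\overline{\chi(h)}E_\chi$, and
\[
\sum_h\mu(h)\varphi(ghg')=\frac1\nu\sum_{\chi'}\Tr\Big(\Theta'\Big(\sum_\chi\widehat\mu(\chi\overline{\chi'})E_\chi\Big)E_{\chi'}\Big).
\]
The trace indexed by $\chi'$ has modulus at most $2\max|\widehat\mu|\Tr E_{\chi'}$. Summing gives \eqref{eq:ab}.

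\emph{Step 2: an elementary move.} Let $V_a$ be the space of polynomials of degree less than $a$. Let $e_{ij}(u)$ be the elementary matrix with entry $u$ at position $(i,j)$. For $\{i,j,l\}=\{1,2,3\}$, let $(x,y)$ be $(e_{ij},e_{jl})$ or $(e_{jl},e_{ij})$, and let $z=e_{il}$. Then $z$ commutes with $x$ and $y$, and in characteristic two
\begin{equation}\label{eq:heis}
y(v)x(u)=x(u)y(v)z(uv).
\end{equation}
Let $P_x^a$ be the uniform measure on $x(V_a)$, and likewise for $y$ and $z$. We claim that, for integers with $1\le r\le\min\{a,\,b,\,c+1,\,a+b-1-c\}$,
\begin{equation}\label{eq:move}
\big|P_x^aP_z^cP_y^b-P_x^aP_z^{c+1}P_y^b\big|_*\le2\cdot2^{-r/2}.
\end{equation}
The condition on $r$ lets us choose integers $0\le\alpha\le a-r$ and $0\le\beta\le b-r$ with $\alpha+\beta=c+1-r$. Let $Q$ be the law of $w(u)=x(\xi^\alpha u)y(\xi^\beta u)$ for $u$ uniform in $V_r$. The two factors of $w(u)$ are absorbed by $P_x^a$ and $P_y^b$. So the measure in \eqref{eq:move} equals $P_x^a\mu P_y^b$, with $\mu=Q(P_z^c-P_z^{c+1})$.

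By \eqref{eq:heis}, $w(u)w(v)=w(u+v)z(\xi^{\alpha+\beta}uv)$, which is symmetric in $u$ and $v$. So $w(V_r)$ and $z(V_{c+1})$ generate a finite abelian group. For a character $\chi$ of this group, $\widehat\mu(\chi)$ vanishes unless $\chi$ is trivial on $z(V_c)$ and $\chi(z(\xi^c))\ne1$. In that case, with $u,v$ independent and uniform in $V_r$,
\[
|\widehat\mu(\chi)|^2=\E_{u,v}\,\chi(w(u+v))\overline{\chi(w(u))}
=\E_v\Big[\chi(w(v))\ \E_u\overline{\chi(z(\xi^{\alpha+\beta}uv))}\Big].
\]
If $v\ne0$, the choice $u=\xi^{r-1-\deg v}$ makes $\xi^{\alpha+\beta}uv$ of degree exactly $c$. The inner expectation is then the mean of a non-trivial character of $V_r$, and it vanishes. Only $v=0$ contributes, so $|\widehat\mu(\chi)|^2=2^{-r}$. Now \eqref{eq:ab} gives \eqref{eq:move}.

\emph{Step 3: increasing the degrees.} Write $P_{ij}^a$ for the uniform measure on $e_{ij}(V_a)$, and set
\[
F(a,b,c)=P_{12}^aP_{13}^bP_{23}^cP_{21}^cP_{31}^bP_{32}^a,\qquad
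F'(a,b,c)=P_{23}^cP_{13}^bP_{12}^aP_{32}^aP_{31}^bP_{21}^c .
\]
In both products, any three consecutive factors have the form $P_xP_zP_y$ of Step 2. So \eqref{eq:move} lets us raise or lower by one the exponent of any of the four inner factors. Moreover $F(a,b,c)=F'(a,b,c)$ when $b\ge a+c$, because the commutators in \eqref{eq:heis} are then absorbed by $P_{13}^b$ and $P_{31}^b$.

For $d\ge3$ let $\mu_d=F(d,2d,d)$. Changing one exponent by one unit at a time, follow the path
\begin{align*}
\mu_d&\to F(d,2d,2d)\to F(d,2d+2,2d)\to F(d,2d+2,d+1)\\
&=F'(d,2d+2,d+1)\to F'(d+1,2d+2,d+1)=\mu_{d+1}.
\end{align*}
The four arrows take $2d$, $4$, $2d-2$ and $2$ moves. All exponents stay at least $d$. In each move the two neighbouring exponents have sum at least $3d$, and the smaller value of the moving exponent is at most $2d+1$. So \eqref{eq:move} applies with $r=d-2$, and
\[
|\mu_{d+1}-\mu_d|_*\le16(d+1)2^{-d/2}.
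\]
The sum of these bounds over $d\ge24$ is less than $1/2$. The measure $\mu_{24}$ is an average of $k=2^{192}$ point masses. Let $g_1,\dots,g_k$ be the images of these points under $\pi$. For every $d\ge24$ we have shown that
\begin{equation}\label{eq:far}
\frac1{k\nu}\sum_{i=1}^k\langle\Theta g_i,g_i\rangle\le\frac12+\sum_h\mu_d(h)\varphi(h).
\end{equation}

\emph{Step 4: large degrees.} Take $d\ge\max(24,\ell)$. The image of $\mu_d$ in $\mathrm{SL}_3(\mathbb F_q)$ is the law of $g=g_+g_-$, where $g_+$ and $g_-$ are independent and uniform in the upper and lower unitriangular groups. So $g$ is uniform on a set of $q^6$ matrices, all with $g_{33}=1$. Let $g'$ be an independent copy of $g$. The Cauchy--Schwarz inequality for the Hilbert--Schmidt product gives
\begin{equation}\label{eq:cs}
\E\varphi(g)\le\frac{\|\Theta\|_{\HS}}\nu\big(\E f^2\big)^{1/2},\qquad f=\langle\pi(g),\pi(g')\rangle .
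\end{equation}
Here $f$ is the number of eigenlines of $g'^{-1}g$ in $\mathbb F_q^3$. If all eigenspaces have dimension at most one, then $f\le3$. If $g'^{-1}g$ is scalar, then $g=g'$, because $g_{33}=g'_{33}=1$. This has probability $q^{-6}$, and then $f=\nu$.

In the remaining case $f\le q+2$ and $g=\lambda g'+vw^T$. Here $\lambda\ne0$, $w\in\mathbb F_q^3$, and $v$ belongs to a fixed set of representatives of the $\nu$ lines. The conditions $g_{33}=1$ and $\det g=1$ read
\[
v_3w_3=1-\lambda,\qquad w^Tg'^{-1}v=\lambda^{-2}-\lambda .
\]
The two linear forms in $w$ are independent unless $v_3=0$ or $v$ is proportional to the last column of $g'$. This excludes at most $q+2$ values of $v$, and the second form is never zero. Given $g'$, the number of such $g$ is therefore at most
\[
(q-1)\big(\nu q+(q+2)q^2\big)\le3q^4 .
\]
Hence $\E f^2\le9+\nu^2q^{-6}+3(q+2)^2q^{-2}\le22$. Together with \eqref{eq:far} and \eqref{eq:cs}, this proves the proposition.
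\end{proof}

\end{document}
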